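# Shallow Network Approximation: Polytope Cells versus Curved Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonzero ReLU network with one hidden layer on $\mathbb R^d$, $d\ge2$, never has bounded support, so it is not clear that it can profit from a decomposition of the domain into cells. We show that it can when the cells are polytopes. With $N$ neurons, the uniform error is bounded by the Ditzian–Totik moduli of the cells at scale $N^{-1/d}$, with no logarithmic factor and no exceptional set. For a curved cell the corresponding statement is false in every dimension $d\ge5$. If the cell is a ball, the optimal scale is $N^{-1/\max\{d,\,2d-4\}}$ up to logarithms. For $d\ge4$ the lower bound holds for the single function $\sqrt{(1-|x|^2)_+}$, for all continuous activations and without restrictions on the weights. We also extend the polytope result to higher smoothness and to algebraic singularities of any positive order.

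## 1. Introduction

Direct theorems of approximation theory become sharper when the target is allowed to be rougher near the boundary than inside the domain. Li, Zhang, Zeng and Fan [12] brought this idea to ReLU networks. They cut the domain into polytopes, attach to each cell a deep network that vanishes outside it, and bound the error by the Ditzian–Totik modulus of that cell. Square-root singularities along the faces of the cells then cost nothing.

We ask whether one hidden layer is enough for this, and whether it matters that the cells are polytopes. A shallow network lacks two tools that a deep one has.

- **It cannot localize.** Each neuron bends along a whole hyperplane. The neurons that resolve a thin layer near one face also disturb the other cells.
- **It cannot change variables.** On an interval, the Ditzian–Totik modulus becomes an ordinary modulus after the substitution $x=\cos\vartheta$. A deep network can spend a layer on such a substitution, and a shallow one cannot.

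It turns out that neither loss matters when the faces are flat. For a curved interface in high dimension, the disturbance is large enough to change the exponent.

### 1.1. Main results

Throughout, $d\ge2$, polytopes are convex and $d$-dimensional, and $\sigma(t)=t_+=\max\{t,0\}$. Let $\Sigma_N$ be the set of networks
$$g(x)=c_0+\sum_{i=1}^Nc_i\,\sigma(w_i\cdot x+b_i).$$
Let $\mathcal R_N\supseteq\Sigma_N$ be the set of sums $\sum_{i=1}^N g_i(v_i\cdot x)$ with unit vectors $v_i$ and arbitrary continuous $g_i$.

**Theorem 1.1.** *Let the polytope $K\subset\mathbb R^d$ be the union of polytopes $K_1,\dots,K_k$. For every $f\in C(K)$ and $N\ge1$ there is $g\in\Sigma_N$ with*
$$\|f-g\|_{L^\infty(K)}\le C\max_{i}\tilde\omega_{K_i}\big(f,N^{-1/d}\big).$$
*If $f$ vanishes on $\partial K$ and is extended by zero, then $g$ can be chosen so that the same bound holds in $L^\infty(\mathbb R^d)$. The constant depends only on $K_1,\dots,K_k$.*

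Here $\tilde\omega$ is the Ditzian–Totik modulus used in [12]:
$$\tilde\omega_K(f,t)=\sup\Big|f\big(x+\tfrac h2\tilde d_K(e,x)e\big)-f\big(x-\tfrac h2\tilde d_K(e,x)e\big)\Big|.$$
The supremum is over $x\in K$, unit edge directions $e$ of $K$, and $0<h\le t$ for which both points lie in $K$. The number $\tilde d_K(e,x)$ is the geometric mean of the distances from $x$ to the two ends of the chord of $K$ through $x$ in direction $e$.

On the closed unit ball $B$, the corresponding modulus is
$$\tau_B(f,t)=\sup\Big\{|f(x)-f(y)|:\ x,y\in B,\ \ |x-y|+\big|\sqrt{1-|x|^2}-\sqrt{1-|y|^2}\big|\le t\Big\}.$$
It is equivalent to Ivanov's modulus, and polynomials of degree $n$ approximate $f$ on $B$ to within $C\tau_B(f,1/n)$ [6]. Up to constants it is the ordinary modulus on a $d$-dimensional hemisphere. Counting parameters therefore suggests the scale $N^{-1/d}$ again.

**Theorem 1.2.** *Let $d_*=\max\{d,2d-4\}$ and $N\ge2$.*

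*(a) If $f\in C(\mathbb R^d)$ vanishes outside $B$, there is $g\in\Sigma_N$ with*
$$\|f-g\|_{L^\infty(\mathbb R^d)}\le C\,\tau_B\Big(f,\big(N^{-1}\log^6N\big)^{1/d_*}\Big).$$

*(b) Let $0<\alpha\le1$. There is such an $f$, with $\tau_B(f,t)\le t^\alpha$ for all $t$, for which every $g\in\Sigma_N$ has $\|f-g\|_{L^\infty(2B)}\ge c(N\log N)^{-\alpha/d_*}$. For $d\ge4$ one can take $f(x)=(1-|x|^2)_+^{\alpha/2}$, and then*
$$\inf_{g\in\mathcal R_N}\|f-g\|_{L^\infty(2B)}\ge c\,N^{-\alpha/(2d-4)}.$$

*The constants depend only on $d$ and $\alpha$.*

In (b) the error is measured on both sides of the sphere, as it must be when $B$ is one cell of a larger domain.

The method behind Theorem 1.1 also covers stronger singularities and higher smoothness. Let $\mathcal H^r$ denote the Hölder space of order $r$.

**Theorem 1.3.** *Let $K=\{\ell_1\ge0,\dots,\ell_m\ge0\}$ be a polytope, with nonconstant affine $\ell_i$. Let $\beta_1,\dots,\beta_m>0$ and $1\le r<(d+1)/2$. For $h\in\mathcal H^r(\mathbb R^d)$ and $f=h\prod_i(\ell_i)_+^{\beta_i}$,*
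$$\inf_{g\in\Sigma_N}\|f-g\|_{L^\infty(\mathbb R^d)}\le C\|h\|_{\mathcal H^r}N^{-r/d},$$
*where $C$ does not depend on $h$ or $N$.*

The paper thus makes three contributions.

1. **Cellwise adaptivity without depth.** Theorem 1.1 replaces the ordinary modulus in the known shallow rate by the smaller moduli of the cells.
2. **The exact exponent for a ball.** Theorem 1.2 finds this exponent and shows that it departs from $1/d$ exactly when $d\ge5$.
3. **A uniform lower bound for ridge sums.** The argument applies to every $C^2$ convex cell (Theorem 2.3).

### 1.2. Superiority of flat cells

The following example puts the same singularity on two kinds of boundary.

**Example 1.4.** Let $d\ge3$ and $0<\beta\le1$. For a convex body $K\subseteq B$ put $f_K(x)=\operatorname{dist}(x,\mathbb R^d\setminus K)^\beta$. Then
$$\inf_{g\in\Sigma_N}\|f_K-g\|_{L^\infty(2B)}\ \begin{cases}\le CN^{-1/d}&\text{if $K$ is a polytope},\\ \ge cN^{-\beta/(d-2)}&\text{if $\partial K$ is $C^2$}.\end{cases}$$

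The proof is in Section 6. The theory for Hölder classes gives $O(N^{-\beta/d})$ in both cases. The example separates them whenever $\beta<1-2/d$, so for strong singularities curvature matters already in dimension three.

### 1.3. Related work

**Approximation over polytopes.** The weighted moduli are due to Ditzian and Totik [8], and the polynomial Jackson theorem on general polytopes is due to Totik [18, 19]. The network of [12] emulates a polynomial of degree $n$. It has depth $O(\log n)$, width $O(\max\{n^3,n^{d-1}\log n\})$ and intra-layer links, and its error bound holds off a set of small measure. For the same modulus, Theorem 1.1 uses $n^d$ neurons in one layer. This is more neurons when $d\ge4$, but it is only $O(n^d)$ parameters, the order of the number of coefficients of that polynomial.

**Approximation by shallow networks.** Yang and Zhou [22] proved the uniform rate $N^{-r/d}$ on $\mathcal H^r$ for $r<(d+3)/2$, building on Siegel [17]. Mao, Siegel and Xu [14] treated Sobolev classes by the Radon transform. We take from [14] the combination of Radon inversion with an $L^2$ estimate. We take from Ma, Siegel and Xu [13] the use of Matoušek's discrepancy theorem [15]. Random sampling of neurons goes back to Maurey and Barron [2].

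Flat and curved geometry have been contrasted before, in integral norms. Candès [4] showed that ridgelets absorb a singularity along a hyperplane in $L^2$; see [5] for their weaker behavior on curved edges. Following [7], Yang and Shi [21] found exponents that depend on the curvature of the domain, for weighted variation classes in $L^q$ with $q<\infty$. Lower bounds for radial targets in Hilbert space norms appear in [9, 11, 20]. We know of no earlier Ditzian–Totik estimate for shallow ReLU networks in several variables, and no earlier form of Theorem 1.2.

| Reference | Cell | Hidden layers | Uniform error |
|---|---|---|---|
| [12] | polytope | $O(\log n)$, intra-linked | $\tilde\omega_K(f,1/n)+n^{-\alpha}$, off a small set |
| [14, 22] | none | 1 | $N^{-r/d}$ on $\mathcal H^r$ |
| **Theorem 1.1** | polytopes | 1 | $\max_i\tilde\omega_{K_i}(f,N^{-1/d})$ |
| **Theorem 1.2** | ball | 1 | $\tau_B(f,N^{-1/d_*})$, sharp up to logarithms |

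*Table 1. Earlier bounds and the present ones, with constants omitted.*

## 2. Approximation on Polytopes and on the Ball

### 2.1. Notations and definitions

- The letters $C,c$ denote positive constants that depend only on the fixed data of a statement. The norm $\|\cdot\|_\infty$ is taken over the whole space.
- For $0<\theta\le1$ we write $[t]^\theta=\operatorname{sgn}(t)|t|^\theta$.
- If $k$ is the largest integer below $r$, then $\|\Phi\|_{\mathcal H^r}$ is the maximum of the uniform norms of the derivatives of order at most $k$ and the $(r-k)$-Hölder constants of those of order $k$. Thus $\mathcal H^1$ consists of the bounded Lipschitz functions.
- The unit sphere of $\mathbb R^d$ is $\mathbb S$. For $0<\delta\le1$, a *$\delta$-net* is a maximal $\delta$-separated subset of $\mathbb S$.

We use two elementary facts about the sphere. First,
$$\int_{\mathbb S}\frac{dv}{1+(v\cdot y)^2}\le\frac{C}{1+|y|}\qquad(y\in\mathbb R^d).\tag{2.1}$$
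Second, a $\delta$-net $U$ has between $c\delta^{1-d}$ and $C\delta^{1-d}$ points, and for $e\in\mathbb S$ and integers $k\ge0$,
$$\#\{u\in U:\ k\delta\le\angle(u,e)<(k+1)\delta\}\le C(k+1)^{d-2}.\tag{2.2}$$

### 2.2. Ideas for proving Theorems 1.1 and 1.2

There are three steps.

- We cut space dyadically according to the distances from the facet hyperplanes. Each piece is an affine image of a bounded set, and on a thin piece the target varies slowly in one direction. This makes the costs of the pieces summable.
- We cut the layer at distance $4^{-j}$ from the sphere into about $2^{j(d-1)}$ plates, as in the theory of Bochner–Riesz means [10]. We then sample ridge functions at random and control the variance that the plates produce at each point.
- We show that this variance cannot be avoided, using the translation invariance of the space of ridge polynomials with given directions.

These steps give the following theorems, proved in Sections 3, 4 and 5.

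**Theorem 2.1.** *Let $\ell_1,\dots,\ell_m$ be nonconstant affine functions whose gradients span $\mathbb R^d$. Fix $\chi\in C_c^\infty(\mathbb R^d)$, $0<\theta\le1$ and $1\le r<(d+1)/2$, and put $S=([\ell_1]^\theta,\dots,[\ell_m]^\theta)$. If $\|\Phi\|_{\mathcal H^r(\mathbb R^m)}\le1$, then for every $N\ge1$ there is $g\in\Sigma_N$ with*
$$\|\chi\cdot(\Phi\circ S)-g\|_\infty\le CN^{-r/d}.$$

**Theorem 2.2.** *Fix a smooth $\chi$ supported in $2B$, and put $S(x)=(x,[1-|x|^2]^{1/2})$. Let $n=2^L$ with an integer $L\ge1$, and let $N=n^{d_*}L^6$. If $\|\Phi\|_{\mathcal H^1(\mathbb R^{d+1})}\le1$, there is $g\in\Sigma_{3N}$ with*
$$\|\chi\cdot(\Phi\circ S)-g\|_\infty\le C/n.$$

**Theorem 2.3.** *Let $d\ge3$ and $0<\beta\le1$, and let $K\subseteq B$ be a convex body with $C^2$ boundary. Let $f$ be $\beta$-Hölder on $\mathbb R^d$ and zero outside $K$. Suppose that $f(x)\ge c_0\operatorname{dist}(x,\partial K)^\beta$ on $K$, with $c_0>0$. Then for all $N\ge1$,*
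$$\inf_{g\in\mathcal R_N}\|f-g\|_{L^\infty(2B)}\ge cN^{-\beta/(d-2)}.$$

### 2.3. Proofs of Theorems 1.1 and 1.2

We need two lemmas. The first is the covering lemma of [12], which goes back to [18]. We give a proof that does not assume that the polytope is simple.

**Lemma 2.4.** *Every polytope $K$ is a finite union of $d$-dimensional parallelepipeds whose edges are parallel to edges of $K$.*

*Proof.* Let $x$ lie in the relative interior of a face $F$, possibly $F=K$, and let $v$ be a vertex of $F$. The tangent cone of $K$ at $x$ is the sum of the tangent cone at $v$ and the linear span of $F-v$. It is therefore generated by finitely many vectors parallel to edges. By Carathéodory's theorem it is a finite union of cones, each generated by $d$ independent such vectors. Small parallelepipeds with vertex $x$ spanned by these vectors lie in $K$ and cover a relative neighborhood of $x$. Compactness finishes the proof. ∎

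**Lemma 2.5.** *Let $S:X\to\mathbb R^m$ have an image of diameter at most $D$, and let $0<t\le1$. Suppose that $f:X\to\mathbb R$ has a zero and that*
$$|f(x)-f(y)|\le w\big(1+|S(x)-S(y)|/t\big)\qquad(x,y\in X).\tag{2.3}$$
*Then there is $\Phi$ with $\|\Phi\|_{\mathcal H^1}\le(1+D)w/t$ and $|f-\Phi\circ S|\le w$ on $X$.*

*Proof.* The function $z\mapsto\inf_y\{f(y)+w|z-S(y)|/t\}$ is $(w/t)$-Lipschitz, and its value at $S(x)$ lies in $[f(x)-w,f(x)]$. Truncate it at $\pm(1+D)w/t$, which bounds $|f|$. ∎

**Proof of Theorem 1.1.** Put $t=N^{-1/d}$ and $w_0=\max_i\tilde\omega_{K_i}(f,t)$. Cover each $K_i$ as in Lemma 2.4. Each parallelepiped $Q\subseteq K_i$ of the cover has $\tilde\omega_Q(f,t)\le w_0$, because $\tilde d_Q\le\tilde d_{K_i}$. Write $Q=\{|y_1|\le1,\dots,|y_d|\le1\}$ in affine coordinates. Let $\ell_1,\dots,\ell_m$ list the functions $1\pm y_j$ of all the parallelepipeds, and define $S$ as in Theorem 2.1 with $\theta=\frac12$.

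For $a,b\in[0,\pi]$, the midpoint $z$ of $\cos a$ and $\cos b$ satisfies $\sqrt{1-z^2}\ge\sin\frac{a+b}2$. Hence
$$|\cos a-\cos b|\le|a-b|\sqrt{1-z^2}.$$
Changing one coordinate in $Q$ from $\cos a$ to $\cos b$ therefore changes $f$ by at most $w_0$ if $|a-b|\le t$. In general it changes $f$ by at most $w_0(1+|a-b|/t)$. Moreover,
$$\big(\sqrt{1+\cos a},\sqrt{1-\cos a}\big)=\sqrt2\,\big(\cos\tfrac a2,\sin\tfrac a2\big),$$
so $|a-b|$ is at most a constant times the distance between the two such vectors. Changing the coordinates one at a time gives (2.3) on $Q$ with $w=Cw_0$.

A segment in $K$ splits into a bounded number of subsegments, each contained in one parallelepiped. Every coordinate of $S$ is monotone along the segment. Thus (2.3) holds on $X=K$ with $w=Cw_0$.

Subtract a constant so that $f$ has a zero. Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $K$. Lemma 2.5 and Theorem 2.1 with $r=1$ give an error on $K$ of at most $Cw_0+C(w_0/t)N^{-1/d}\le Cw_0$.

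If $f$ vanishes on $\partial K$, the segment argument gives (2.3) on all of $\mathbb R^d$, since $f=0$ on the subsegments outside $K$. Take $X=\operatorname{supp}\chi$. Then $f-\chi\cdot(\Phi\circ S)=\chi\cdot(f-\Phi\circ S)$, and the same bound holds on $\mathbb R^d$. ∎

**Remark 2.6.** The networks of [12] vanish exactly outside $K$. A second hidden layer of two neurons restores this property. Write $K=\bigcap_i\{\ell_i\ge0\}$ and put $H=\sum_i\sigma(\delta-\ell_i)$. The network $g$ above is bounded. With $A=\|g\|_\infty/\delta$, the function $\sigma(g-AH)-\sigma(-g-AH)$ vanishes outside $K$ and equals $g$ where all $\ell_i\ge\delta$.

**Proof of Theorem 1.2.** (a) Let $S$ be as in Theorem 2.2. It maps $B$ onto a closed hemisphere. Subdividing a shortest arc in this hemisphere gives (2.3) on $B$, for every $t>0$, with $w=C\tau_B(f,t)$. In particular $\tau_B(f,Ct)\le C'\tau_B(f,t)$.

If $x\in B$ and $y\notin B$, let $z$ be a point of $[x,y]\cap\partial B$. Then $f(z)=f(y)=0$ and $|S(x)-S(z)|\le|S(x)-S(y)|$. So (2.3) holds on $X=2B$.

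Take the largest $L\ge1$ with $3\cdot2^{Ld_*}L^6\le N$. Apply Lemma 2.5 with $t=2^{-L}$, and Theorem 2.2 with $0\le\chi\le1$ and $\chi=1$ on $B$. The error is at most $C\tau_B(f,2^{-L})$, and $2^{-L}\le C(N^{-1}\log^6N)^{1/d_*}$. If there is no such $L$, then $N$ is bounded and $g=0$ suffices.

(b) The function $(1-|x|^2)_+^{\alpha/2}$ has $\tau_B(f,t)\le t^\alpha$. For $d\ge4$, apply Theorem 2.3 to it with $\beta=\alpha/2$.

For $d\le3$ we use the standard shattering argument. Take at least $cn^d$ disjoint balls of radius $1/n$ in $B$, with centers $x_i$. All the functions $\frac12\sum_i\pm(1/n-|x-x_i|)_+^\alpha$ are admissible. If each of them is at distance less than $n^{-\alpha}/2$ from $\Sigma_N$, then the signs of functions in $\Sigma_N$ shatter the centers. The VC dimension of this class is at most $CN\log N$ [1], so this fails for some $n\le C(N\log N)^{1/d}$. ∎

The same shattering argument shows that the scale in Theorem 1.1 is optimal up to a logarithm.

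## 3. Proof of Theorem 2.1

For $G:\mathbb R^d\to\mathbb R$, let $V(G)$ be the infimum of $\|a\|_{L^1(\mathbb S\times\mathbb R)}$ over the representations
$$G(x)=\iint a(v,b)\,\mathbf 1\{v\cdot x>b\}\,dv\,db\qquad\text{for all }x\in\mathbb R^d.$$
This quantity is subadditive. It is also unchanged by invertible affine substitutions, since these act on the set of half-spaces by diffeomorphisms.

**Step 1: Ridge decomposition of a bump.** For real $\phi\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives
$$\phi(x)=\int_{\mathbb S}h_v(v\cdot x)\,dv,\qquad h_v(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|s|^{d-1}\hat\phi(sv)e^{ist}\,ds.\tag{3.1}$$
Each profile $h_v$ is real and smooth, and tends to zero at infinity.

**Lemma 3.1.** *Let $\phi$ be supported in $RB$, let $M\ge1$, and suppose that $|\partial^\alpha\phi|\le M^{|\alpha|}$ for $|\alpha|\le d+2$. The following hold with $C=C(d,R)$.*

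*(a) For $k=0,1,2$,*
$$\int_{\mathbb S}\int_{\mathbb R}(1+t^2)\,|h_v^{(k)}(t)|^2\,dt\,dv\le CM^{d-1+2k}.$$

*(b) If also $|\partial^\alpha\partial_1\phi|\le\kappa M^{|\alpha|+1}$ for $|\alpha|\le d+2$, with $0<\kappa\le1$, then $V(\phi)\le C\kappa^{1/2}M^{(d+1)/2}$.*

*Proof.* (a) The function $q_v(s)=s^k|s|^{d-1}\hat\phi(sv)$ is locally Lipschitz. By Plancherel's theorem, the left side is at most $C\iint(|q_v|^2+|q_v'|^2)\,ds\,dv$. The range $|s|\le1$ contributes at most $C$. The remaining range contributes at most
$$C\int_{\mathbb R^d}|\xi|^{p}\big(|\hat\phi|^2+|\nabla\hat\phi|^2\big)\,d\xi,\qquad p=d-1+2k.$$
Now use $|\xi|^p\le M^p(1+|\xi/M|^{2d+4})$ and Plancherel's theorem for $\phi$ and the functions $x_i\phi$.

(b) The profile of $\partial_1\phi$ is $v_1h_v'$. Apply (a) to $\phi$ with $k=1$, and to $\partial_1\phi/(\kappa M)$ with $k=0$. This gives
$$\iint(1+v_1^2/\kappa^2)(1+t^2)\,|h_v'(t)|^2\,dt\,dv\le CM^{d+1}.$$
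By (2.1), the reciprocal of the weight has integral at most $C\kappa$. The Cauchy–Schwarz inequality gives $\iint|h_v'|\le C\kappa^{1/2}M^{(d+1)/2}$. By (3.1), the density $a(v,b)=h_v'(b)$ represents $\phi$. ∎

**Step 2: Discretization on the whole space.** We use Matoušek's theorem [15]. Suppose that a set system on $p$ points induces at most $C_1q^d$ subsets on any $q\ge1$ of them, where $d>1$. Then the points can be colored $\pm1$ so that the sum over each set is at most $Cp^{1/2-1/(2d)}$ in absolute value, with $C=C(d,C_1)$. The next lemma is a whole-space form of the result of [13].

**Lemma 3.2.** *If $V(G)<\infty$ and $N\ge1$, there is $g\in\Sigma_{4N}$ with $\|G-g\|_\infty\le CV(G)N^{-(d+1)/(2d)}$.*

*Proof.* After splitting $a$ into its positive and negative parts, it suffices to treat a probability density $a$ with $2N$ neurons. Let $R_x$ be the set of open half-spaces that contain $x$. The sets $R_x$ induce $O(q^d)$ subsets on any $q$ half-spaces.

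Draw $2^kN$ half-spaces independently from $a$. By the Vapnik–Chervonenkis uniform law of large numbers, for large $k$ there is an outcome in which the fraction lying in $R_x$ is within $1/N$ of $G(x)$ for all $x$. Since $a$ is a density, we may also require that no $d+1$ of the bounding hyperplanes have a common point.

Add the whole ground set to the set system and apply Matoušek's theorem. After balancing the two color classes, we can pass from $p$ half-spaces to $p/2$ of them while changing every fraction by at most $Cp^{-(d+1)/(2d)}$. After $k$ halvings, $N$ half-spaces $\{v_i\cdot x>b_i\}$ remain. The average of their indicators is within $CN^{-(d+1)/(2d)}$ of $G$.

Replace each indicator by $\delta^{-1}\big(\sigma(v_i\cdot x-b_i)-\sigma(v_i\cdot x-b_i-\delta)\big)$. For any $d+1$ of the hyperplanes we have $\inf_x\max_i|v_i\cdot x-b_i|>0$, because the linear system is inconsistent. So for small $\delta$, at most $d$ terms change at any point. This adds at most $d/N$ to the error. ∎

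**Step 3: Dyadic decomposition along the hyperplanes.** Put $\gamma=2^{1/\theta}\ge2$. For an integer $J\ge0$ let
$$s_J(t)=t\,(t^2+\gamma^{-2J})^{(\theta-1)/2}=2^{-J}s_0(\gamma^Jt).$$
Scaling from the case $J=0$ gives, for $k\ge1$,
$$|s_J(t)-[t]^\theta|\le C2^{-J},\qquad|s_J^{(k)}(t)|\le C_k(|t|+\gamma^{-J})^{\theta-k}.\tag{3.2}$$

Fix a smooth $\zeta$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For $J\ge1$ define a partition of unity by
$$\eta_0(t)=1-\zeta(\gamma t),\qquad\eta_j(t)=\zeta(\gamma^jt)-\zeta(\gamma^{j+1}t)\quad(0<j<J),\qquad\eta_J(t)=\zeta(\gamma^Jt).$$
For $J=0$ put $\eta_0=1$. On the support of $\eta_j$ we have $|t|+\gamma^{-J}\ge\gamma^{-j-1}$, and $|t|\le2\gamma^{-j}$ if $j>0$. Hence, on this support, for $k\ge1$ and $0\le J'\le J$,
$$|\eta_j^{(k)}|\le C_k\gamma^{jk},\qquad|s_{J'}^{(k)}|\le C_k2^{-j}\gamma^{jk}.\tag{3.3}$$
Write $S_J=(s_J(\ell_1),\dots,s_J(\ell_m))$.

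**Proposition 3.3.** *Let $M\ge1$, and let $\Psi\in C^\infty(\mathbb R^m)$ satisfy $|\partial^\alpha\Psi|\le M^{|\alpha|}$ for $|\alpha|\le d+3$. Then*
$$V\big(\chi\cdot(\Psi\circ S_J)\big)\le CM^{(d+1)/2}+C(J+1)^mM^{d/2}.$$

*Proof.* The function is the sum, over $\mathbf j\in\{0,\dots,J\}^m$, of
$$\phi_{\mathbf j}=\chi\cdot(\Psi\circ S_J)\prod_{i}\eta_{j_i}(\ell_i).$$
Fix a nonzero term and a point $x_0$ of its support. Let $a_i=\nabla\ell_i$, and let $j_*=j_{i_*}$ be the largest entry of $\mathbf j$. Consider the Euclidean norm
$$\|x\|_{\mathbf j}^2=\sum_i\gamma^{2j_i}(a_i\cdot x)^2\ge c|x|^2.$$
Choose an orthonormal basis $e_1,\dots,e_d$ for this norm with $e_1$ parallel to $a_{i_*}$. Then $|e_k|\le C$ for all $k$, and $|e_1|\le C\gamma^{-j_*}$.

Use the coordinates $x=x_0+\sum_ky_ke_k$. On the support of $\phi_{\mathbf j}$ we have $|\ell_i|\le C\gamma^{-j_i}$ for all $i$, and hence $|y|\le C$. Also
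$$|\partial_{y_k}\ell_i|\le\gamma^{-j_i},\qquad|\partial_{y_1}\ell_i|\le C\gamma^{-j_*}.$$
By (3.3), the $y$-derivatives of the cutoffs and of $S_J$ are $O(1)$ on the support. Every derivative of $s_J(\ell_i)$ that involves $y_1$ is $O(2^{-j_i}\gamma^{j_i-j_*})$, which is $O(2^{-j_*})$ because $\gamma\ge2$. The chain and product rules give, for $|\alpha|\le d+2$,
$$|\partial_y^\alpha\phi_{\mathbf j}|\le CM^{|\alpha|},\qquad|\partial_y^\alpha\partial_{y_1}\phi_{\mathbf j}|\le CM^{|\alpha|}(1+2^{-j_*}M).$$
Apply Lemma 3.1(b) with $\kappa=\max\{2^{-j_*},1/M\}$. By affine invariance,
$$V(\phi_{\mathbf j})\le C2^{-j_*/2}M^{(d+1)/2}+CM^{d/2}.$$
It remains to sum, using $\sum_{\mathbf j}2^{-j_*/2}\le\sum_{j\ge0}(j+1)^m2^{-j/2}<\infty$. ∎

**Proof of Theorem 2.1.** For $N<4$ take $g=0$. Otherwise choose $n=2^L$ with $4n^d\le N<4(2n)^d$. Let $\Phi_\nu$ be the mollification of $\Phi$ at scale $2^{-\nu}$, with a fixed $C_c^\infty$ kernel that reproduces polynomials of degree less than $r$. Put $\Psi_0=\Phi_0$ and $\Psi_\nu=\Phi_\nu-\Phi_{\nu-1}$. Taylor's formula gives
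$$\|\Phi-\Phi_\nu\|_\infty\le C2^{-\nu r},\qquad|\partial^\alpha\Psi_\nu|\le C_\alpha2^{\nu(|\alpha|-r)}.$$

Let $J=\lceil rL\rceil$ and $G=\chi\cdot(\Phi_L\circ S_J)$. Since $\Phi$ is Lipschitz, (3.2) shows that $G$ is within $Cn^{-r}$ of $\chi\cdot(\Phi\circ S)$. By Proposition 3.3,
$$V(G)\le C\sum_{\nu=0}^L2^{-\nu r}\Big(2^{\nu(d+1)/2}+(J+1)^m2^{\nu d/2}\Big)\le Cn^{(d+1)/2-r}.$$
The last inequality uses $r<(d+1)/2$. The first sum is then geometric, and the second is at most $C(L+1)^{m+1}\max\{1,n^{d/2-r}\}$. Lemma 3.2 now gives $g\in\Sigma_{4n^d}$ with $\|G-g\|_\infty\le Cn^{-r}$. ∎

## 4. Proof of Theorem 2.2

Near a sphere it is not enough to add up the variations of the pieces. We must also record how many ridge functions are active at a given point.

Let $T(t)=(1-|t|)_+$. A *ridge hat* is a function $T(w\cdot x+b)$ with $w\ne0$, and it takes three neurons. We say that $G$ has *type* $(E,\Lambda,P)$ if
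$$G(x)=\int_Zc(z)\,T_z(x)\,d\lambda(z)\qquad(x\in\mathbb R^d)$$
for a measurable family of ridge hats $T_z$ and a positive measure $\lambda$ such that
$$\int c^2\,d\lambda\le E,\qquad\lambda(Z)\le\Lambda,\qquad\int T_z(x)\,d\lambda(z)\le P(x).$$
Types add when functions are added. Replacing $(c,\lambda)$ by $(pc,\lambda/p)$ for a number $p>0$ changes the type to $(pE,\Lambda/p,P/p)$.

**Step 1: Representation of a bump by ridge hats.**

**Lemma 4.1.** *A function $\phi$ as in Lemma 3.1(a) has type $\big(CM^d,\ CM,\ C(1+|x|)^{-1}\big)$.*

*Proof.* Put $\delta_k=2^{-k}/M$. Telescoping the piecewise linear interpolants of $h_v$ on the grids $\delta_k\mathbb Z$ gives
$$h_v(t)=\sum_{k\ge0}\sum_{i\in\mathbb Z}a_{k,i}(v)\,T(t/\delta_k-i).$$
Here $a_{0,i}=h_v(i\delta_0)$. For $k\ge1$, the coefficient $a_{k,i}$ is zero if $i$ is even. If $i$ is odd, it is $-\frac12$ times the central second difference of $h_v$ at $i\delta_k$ with step $\delta_k$. Integrating over the support of the corresponding hat, we have
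$$a_{0,i}^2\le C\int\big(M|h_v|^2+M^{-1}|h_v'|^2\big),\qquad a_{k,i}^2\le C\delta_k^3\int|h_v''|^2\quad(k\ge1).$$

Put $p_{k,i}=4^{-k}/(1+i^2\delta_k^2)$. On the triples $z=(v,k,i)$ take $d\lambda=p_{k,i}\,dv$, $c=a_{k,i}(v)/p_{k,i}$ and $T_z(x)=T(v\cdot x/\delta_k-i)$. On the support of $T(t/\delta_k-i)$, the numbers $1+i^2\delta_k^2$ and $1+t^2$ are comparable. Lemma 3.1(a) therefore gives
$$\int c^2\,d\lambda\le CM^d+C\sum_{k\ge1}4^k\delta_k^3M^{d+3}\le CM^d.$$
Also $\lambda(Z)\le C\sum_k4^{-k}/\delta_k\le CM$. Hence the representation obtained from (3.1) converges absolutely. Finally, $\sum_{k,i}p_{k,i}T(t/\delta_k-i)\le C/(1+t^2)$, and (2.1) gives the third bound. ∎

**Step 2: Sampling.**

**Lemma 4.2.** *Let $G$ have type $(E,\Lambda,P)$ with constant $P$. For $N\ge2$ there is $g\in\Sigma_{3N}$ with*
$$\|G-g\|_\infty\le C\sqrt{\frac{EP\log N}{N}}+C\,\frac{\sqrt{E\Lambda}\,\log N}{N}.$$

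*Proof.* We may assume that $E=\int c^2\,d\lambda>0$ and $\Lambda=\lambda(Z)$. Draw $z$ from the probability measure $q\,d\lambda$, where $q=\frac12(c^2/E+1/\Lambda)$. Put $Y=(c(z)/q(z))\,T_z$. For every $x$,
$$\mathbb EY(x)=G(x),\qquad|Y(x)|\le\sqrt{E\Lambda},\qquad\mathbb EY(x)^2\le2EP.$$
Let $g$ and $g'$ be the averages of independent copies $Y_1,\dots,Y_N$ and $Y_1',\dots,Y_N'$. By Jensen's inequality, $\mathbb E\|G-g\|_\infty\le\mathbb E\|g-g'\|_\infty$.

Consider the $6N$ hyperplanes on which these hats bend, together with the $d$ coordinate hyperplanes. No cell of this arrangement contains a line. The function $g-g'$ is bounded and is affine on each cell, so $|g-g'|$ attains its maximum at a vertex.

There are at most $(6N+d)^d$ ways to choose $d$ of the hyperplanes. Fix one choice, and let $x_*$ be their intersection if this is a single point, and $0$ otherwise. The point $x_*$ depends on at most $d$ of the pairs $(Y_i,Y_i')$, and these contribute at most $2d\sqrt{E\Lambda}/N$ to $(g-g')(x_*)$. Conditionally on them, the other terms are independent and centered. By Bernstein's inequality, for $s\ge1$,
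$$|(g-g')(x_*)|\le C\sqrt{EPs/N}+C\sqrt{E\Lambda}\,s/N$$
with probability at least $1-2e^{-s}$. A union bound and integration in $s$ give the claimed bound for $\mathbb E\|g-g'\|_\infty$. ∎

**Step 3: Plates along the sphere.** For $j\ge1$ let $U_j$ be a $2^{-j}$-net. Choose a smooth partition of unity $(\psi_u)_{u\in U_j}$ on $\mathbb S$, with $\psi_u$ supported within distance $2^{1-j}$ of $u$ and with derivatives of order $k$ bounded by $C_k2^{jk}$. Extend $\psi_u$ to be constant on rays. For $j=0$, let $U_0$ consist of one unit vector, with $\psi_u=1$. Define the affine maps
$$A_{j,u}(x)=\Big(4^j(x\cdot u-1),\ 2^j\big(x-(x\cdot u)u\big)\Big)\in\mathbb R\times u^\perp.$$

**Lemma 4.3.** *Put $P_j=(j+1)2^{j(d-3)_+}$. For every $x\in\mathbb R^d$,*
$$\sum_{u\in U_j}\big(1+|A_{j,u}(x)|\big)^{-1}\le CP_j.$$

*Proof.* The case $j=0$ is clear. Write $x=|x|e$ with $e\in\mathbb S$, and let $\vartheta=\angle(u,e)$. Put $\vartheta_0=\arccos(1/|x|)$ if $|x|>1$, and $\vartheta_0=0$ otherwise. In the first case, $|x\cdot u-1|\ge|\cos\vartheta-\cos\vartheta_0|$ and $\vartheta_0<\pi/2$. In the second, $|x\cdot u-1|\ge\min\{1,1-\cos\vartheta\}$. In both cases,
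$$|x\cdot u-1|\ge c\,\vartheta\,|\vartheta-\vartheta_0|.$$
We also have $|A_{j,u}(x)|\ge2^j|x-u|\ge c2^j\vartheta$. If $k\le2^j\vartheta<k+1$, these two bounds give $|A_{j,u}(x)|\ge ck(1+|k-2^j\vartheta_0|)$. By (2.2), the sum is at most
$$C+C\sum_{1\le k\le\pi2^j}\frac{k^{d-3}}{1+|k-2^j\vartheta_0|}\le CP_j.\qquad∎$$

**Proof of Theorem 2.2.** Use the notation of Section 3 with $r=1$, $\theta=\frac12$ and $\gamma=4$. Put $\ell(x)=1-|x|^2$ and
$$S_\nu(x)=\big(x,s_\nu(\ell(x))\big),\qquad F_\nu=\Phi_\nu\circ S_\nu-\Phi_{\nu-1}\circ S_{\nu-1},$$
with the last term omitted when $\nu=0$. By (3.2), $|F_\nu|\le C2^{-\nu}$, and $G=\chi\sum_{\nu=0}^LF_\nu$ is within $C/n$ of $\chi\cdot(\Phi\circ S)$.

For each $\nu$, take the partition $\eta_0,\dots,\eta_\nu$ belonging to $J=\nu$. Then $\chi F_\nu$ is the sum of the pieces
$$\phi_{\nu,j,u}=\chi\,\eta_j(\ell)\,\psi_u\,F_\nu\qquad(0\le j\le\nu,\ u\in U_j).$$
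In the coordinates $y=(y_1,y')=A_{j,u}(x)$, such a piece is supported in $|y|\le C$, and
$$4^j\ell=-2y_1-4^{-j}y_1^2-|y'|^2.$$
For $j\ge1$ the support lies in $\{|\ell|\le\frac12\}$, away from the origin. By (3.3), the $y$-derivatives of the cutoffs are $O(1)$ on the support, and those of $S_\nu$ and $S_{\nu-1}$ are $O(2^{-j})$. Moreover, $|\partial^\alpha\Phi_\nu|\le C_\alpha2^{\nu(|\alpha|-1)}$ for $|\alpha|\ge1$. The chain and product rules give
$$|\partial_y^\alpha\phi_{\nu,j,u}|\le C2^{-\nu}M^{|\alpha|}\qquad(|\alpha|\le d+2),\qquad M=2^{\nu-j}.$$

Apply Lemma 4.1 in the coordinates $y$, and note that ridge hats in $y$ are ridge hats in $x$. By Lemma 4.3, the sum $\sum_u\phi_{\nu,j,u}$ has type
$$\Big(C4^{-\nu}2^{j(d-1)}M^d,\ \ C2^{j(d-1)}M,\ \ CP_j\Big).$$
Rescale this type with $p=P_j\ge1$. The first entry becomes
$$C(j+1)\,2^{\nu(d-2)}\,2^{j((d-3)_+-1)}\le CL\,n^{d_*-2}.$$
The threshold dimension appears here: the exponent of $2^j$ is positive exactly when $d\ge5$. The second entry is at most $Cn^{d-1}$, and the third becomes $C$.

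There are $O(L^2)$ pairs $(\nu,j)$, so $G$ has type $(CL^3n^{d_*-2},\ CL^2n^{d-1},\ CL^2)$. Apply Lemma 4.2 with $N=n^{d_*}L^6$, for which $\log N\le CL$. The two error terms are at most $C/n$ and $Cn^{-3/2}$. ∎

## 5. Proof of Theorem 2.3

**Step 1: Reduction to ridge polynomials.** As in [12], we convolve with a Jackson kernel. We do so on a sphere, following Newman and Shapiro [16], because this preserves ridge directions.

**Lemma 5.1.** *Let $f$ be $\beta$-Hölder on $2B$, and let $g\in\mathcal R_N$ have directions $v_1,\dots,v_N$. For an integer $D\ge1$ put*
$$W=\operatorname{span}\{(v_i\cdot x)^k:\ 1\le i\le N,\ 0\le k\le D\}.$$
*There is $p\in W$ with $\|f-p\|_{L^\infty(2B)}\le\|f-g\|_{L^\infty(2B)}+CD^{-\beta}$, where $C$ does not depend on $g$, $N$ or $D$.*

*Proof.* Lift a function $F$ on $2B$ to the unit sphere of $\mathbb R^{d+1}$ by $F^*(\xi)=F(2\xi_1,\dots,2\xi_d)$. Let $\mathcal J$ be spherical convolution with the normalized kernel
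$$\Big(\frac{\sin(l\vartheta/2)}{\sin(\vartheta/2)}\Big)^{2d+2},\qquad l=\Big\lfloor\frac D{d+1}\Big\rfloor+1,$$
where $\vartheta$ is geodesic distance. The kernel is a nonnegative polynomial of degree at most $D$ in $\cos\vartheta$, and its first moment in $\vartheta$ is $O(1/D)$. Hence $\mathcal J$ is a contraction in the uniform norm, and $|\mathcal Jf^*-f^*|\le CD^{-\beta}$.

The lift of $g_i(v_i\cdot x)$ depends only on $(v_i,0)\cdot\xi$. By the Funk–Hecke formula, its image under $\mathcal J$ is a polynomial of degree at most $D$ in that variable. So $\mathcal Jg^*=p^*$ for some $p\in W$, and this $p$ satisfies the bound. ∎

The space $W$ is translation invariant, and $\dim W\le N(D+1)$.

**Step 2: An inequality for translation-invariant spaces.** Averaging over translates is a known way to prove Nikolskii inequalities for exponential sums; see Borwein and Erdélyi [3]. We apply it to many nearly orthogonal filters at once.

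**Lemma 5.2.** *Let $W$ be a finite-dimensional translation-invariant space of real polynomials. Let $(\mu_u)$ be a finite family of finite signed measures supported in $\frac14B$, with $\sum_u|\hat\mu_u|^2\le C_0$ everywhere. For any $q_u\in W$ and $x_u\in B$,*
$$\sum_u|q_u*\mu_u(x_u)|\le C\sqrt{C_0\dim W}\,\Big(\sum_u\|q_u\|^2_{L^2(\frac74B)}\Big)^{1/2},$$
*where $C=C(d)$.*

*Proof.* Let $(e_k)$ be an orthonormal basis of $W$ in $L^2(\frac12B)$. For $y\in\frac14B$, the translate $\tilde q=q_u(\cdot+x_u-y)$ lies in $W$. It satisfies $\tilde q*\mu_u(y)=q_u*\mu_u(x_u)$ and $\|\tilde q\|_{L^2(\frac12B)}\le\|q_u\|_{L^2(\frac74B)}$. Expand $\tilde q$ in the basis, apply the Cauchy–Schwarz inequality, and average over $y$. This gives
$$|q_u*\mu_u(x_u)|^2\le C\kappa_u\|q_u\|^2_{L^2(\frac74B)},\qquad\kappa_u=\sum_k\|e_k*\mu_u\|^2_{L^2(\frac14B)}.$$
On $\frac14B$ we have $e_k*\mu_u=(e_k\mathbf 1_{\frac12B})*\mu_u$. Plancherel's theorem therefore gives $\sum_u\kappa_u\le C_0\dim W$. The Cauchy–Schwarz inequality in $u$ finishes the proof. ∎

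**Step 3: Filters adapted to the boundary.** Since $\partial K$ is $C^2$, a ball of some radius $r_0\in(0,1]$ rolls freely inside $K$. Thus for each $u\in\mathbb S$ there is $z_u\in\partial K$, with outer normal $u$, such that $z_u-r_0u+r_0B\subseteq K$.

Let $n$ be a large integer and $U$ a $(1/n)$-net. Fix a smooth radial probability density supported in the unit ball of $\mathbb R^{d-1}$. Let $\pi_u$ be the probability measure on $u^\perp$ obtained by scaling it to radius $\sqrt{r_0}/(4n)$. Define $\mu_u$ by
$$F*\mu_u(x)=\sum_{k=0}^d(-1)^k\binom dk\int F(x+kn^{-2}u+z)\,d\pi_u(z).$$
This measure has total variation at most $2^d$. For large $n$ it is supported in $\frac14B$, and the point $x_u=z_u-n^{-2}u$ lies in $K$.

**Lemma 5.3.** *For all large $n$:*

*(a) $\sum_{u\in U}|\hat\mu_u(\xi)|^2\le C\min\{1,|\xi|/n^2\}^2$;*

*(b) $\sum_{u\in U}\|f*\mu_u\|_{L^2(\mathbb R^d)}^2\le Cn^{-4\beta}$;*

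*(c) $f*\mu_u*\mu_u(x_u)\ge\frac12c_0n^{-2\beta}$ for every $u\in U$.*

*Proof.* (a) Let $\xi\ne0$, put $\rho=|\xi|/n^2$, and let $\vartheta_u\in[0,\pi/2]$ be the angle between $u$ and the line $\mathbb R\xi$. The difference of order $d$ and the smoothness of the density give
$$|\hat\mu_u(\xi)|\le C\min\{1,\rho\}^d\,(1+\rho n\vartheta_u)^{-d}.$$
By (2.2), the sum of the squares is at most
$$C\min\{1,\rho\}^{2d}\sum_{k\ge0}\frac{(k+1)^{d-2}}{(1+\rho k)^{2d}}\le C\min\{1,\rho\}^{d+1}.$$

(b) Mollify $f$ at scale $n^{-2}$. This writes $f=f_1+f_2$ with $\|\nabla f_1\|_{L^2}\le Cn^{2-2\beta}$ and $\|f_2\|_{L^2}\le Cn^{-2\beta}$. Now use (a) and Plancherel's theorem.

(c) The quantity is an average of
$$\sum_{k=0}^{2d}(-1)^k\binom{2d}kf\big(z_u+(k-1)n^{-2}u+z\big)$$
over vectors $z\perp u$ with $|z|\le\sqrt{r_0}/(2n)$. For $k\ge1$ the argument lies on or beyond the supporting hyperplane at $z_u$, so $f$ vanishes there. For $k=0$ and $n^{-2}\le r_0$, the squared distance from the argument to $z_u-r_0u$ is at most
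$$(r_0-n^{-2})^2+\tfrac14r_0n^{-2}\le\big(r_0-\tfrac12n^{-2}\big)^2.$$
So the argument lies in $K$ at distance at least $\frac12n^{-2}$ from $\partial K$. The lower bound on $f$ gives (c). ∎

**Proof of Theorem 2.3.** Put $\varepsilon=c_04^{-d}/8$. Let $n$ be large, and suppose that some $g\in\mathcal R_N$ has $\|f-g\|_{L^\infty(2B)}\le\varepsilon n^{-2\beta}$. Apply Lemma 5.1 with $D=C_1n^2$, where $C_1$ is a large fixed integer. We obtain $p\in W$ with
$$\|f-p\|_{L^\infty(2B)}\le2\varepsilon n^{-2\beta},\qquad\dim W\le CNn^2.$$

The polynomials $q_u=p*\mu_u$ lie in $W$ by translation invariance. By Lemma 5.3(c),
$$q_u*\mu_u(x_u)\ge\big(\tfrac12c_0-4^d\cdot2\varepsilon\big)n^{-2\beta}=\tfrac14c_0n^{-2\beta}.$$
On $\frac74B$ we have $q_u=f*\mu_u+\big((p-f)\mathbf 1_{2B}\big)*\mu_u$. Parts (a) and (b) of Lemma 5.3 then give
$$\sum_u\|q_u\|^2_{L^2(\frac74B)}\le Cn^{-4\beta}.$$
Since $\#U\ge cn^{d-1}$, Lemma 5.2 yields
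$$n^{d-1}\,n^{-2\beta}\le C\sqrt{Nn^2}\;n^{-2\beta},\qquad\text{that is,}\qquad N\ge cn^{2d-4}.$$
This is false for $n=\lceil C_2N^{1/(2d-4)}\rceil$ with $C_2$ large. For that $n$, every $g\in\mathcal R_N$ has error greater than $\varepsilon n^{-2\beta}\ge cN^{-\beta/(d-2)}$. ∎

## 6. Extension to Other Function Classes

So far Theorem 2.1 has been used only with $\theta=\frac12$ and $r=1$. Its rate does not depend on $\theta$, so a small $\theta$ absorbs algebraic singularities of any positive order.

**Proof of Theorem 1.3.** Choose an odd integer $k$ with $k\min_i\beta_i\ge r$, and put $\theta=1/k$. Append the coordinate functions $x_1,\dots,x_d$ to the list $\ell_1,\dots,\ell_m$. Then $f=\Phi\circ S$ with
$$\Phi(z)=h\big(z_{m+1}^k,\dots,z_{m+d}^k\big)\prod_{i=1}^m(z_i)_+^{k\beta_i}.$$
Take $\chi\in C_c^\infty$ equal to $1$ on $K$. Multiply $\Phi$ by a smooth compactly supported cutoff that equals $1$ on $S(\operatorname{supp}\chi)$. Then $f=\chi\cdot(\Phi\circ S)$ on $\mathbb R^d$ and $\|\Phi\|_{\mathcal H^r}\le C\|h\|_{\mathcal H^r}$. Theorem 2.1 applies. ∎

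**Proof of Example 1.4.** Write a polytope as $K=\bigcap_i\{\ell_i\ge0\}$ with $|\nabla\ell_i|=1$. Then $f_K=\min_i(\ell_i)_+^\beta\le1$. Apply Theorem 2.1 with $\theta=\beta$, $r=1$, $\chi=1$ on $K$, and $\Phi(z)=\min\{1,(z_1)_+,\dots,(z_m)_+\}$. If $\partial K$ is $C^2$, apply Theorem 2.3 with $c_0=1$. ∎

## 7. Conclusions and future directions

One hidden layer achieves the Ditzian–Totik bound for any fixed polytope decomposition. The flatness of the cells is needed for this. For a ball, reaching resolution $1/n$ in the corresponding metric takes $n^{\max\{d,2d-4\}}$ neurons in the worst case, up to logarithms.

Several questions remain open. We have not determined the correct power of the logarithm in Theorem 1.2, or how the constant in Theorem 1.1 grows with the number of cells and facets. Theorem 1.3 stops at smoothness $(d+1)/2$, whereas the known rate for targets without singularities on bounded domains extends to $(d+3)/2$. Finally, the lower bound uses both sides of the curved interface, so it does not decide the rate when the error is measured on the ball alone.

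## References

1. P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, J. Mach. Learn. Res. 20 (2019).
2. A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory 39 (1993).
3. P. Borwein and T. Erdélyi, *Pointwise Remez- and Nikolskii-type inequalities for exponential sums*, Math. Ann. 316 (2000).
4. E. J. Candès, *Ridgelets and the representation of mutilated Sobolev functions*, SIAM J. Math. Anal. 33 (2001).
5. E. J. Candès and D. L. Donoho, *Ridgelets: a key to higher-dimensional intermittency?*, Philos. Trans. Roy. Soc. A 357 (1999).
6. F. Dai and A. Prymak, *Polynomial approximation on $C^2$-domains*, arXiv:2206.01544.
7. R. DeVore, R. D. Nowak, R. Parhi and J. W. Siegel, *Weighted variation spaces and approximation by shallow ReLU networks*, arXiv:2307.15772.
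8. Z. Ditzian and V. Totik, *Moduli of Smoothness*, Springer, 1987.
9. R. Eldan and O. Shamir, *The power of depth for feedforward neural networks*, Proc. COLT, 2016.
10. C. Fefferman, *A note on spherical summation multipliers*, Israel J. Math. 15 (1973).
11. V. N. Konovalov, D. Leviatan and V. E. Maiorov, *Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions*, J. Approx. Theory 152 (2008).
12. Z.-Y. Li, S. Zhang, T. Zeng and F.-L. Fan, *Neural network approximation: a view from polytope decomposition*, arXiv:2601.18264.
13. L. Ma, J. W. Siegel and J. Xu, *Uniform approximation rates and metric entropy of shallow neural networks*, Res. Math. Sci. 9 (2022).
14. T. Mao, J. W. Siegel and J. Xu, *Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform*, arXiv:2408.10996.
15. J. Matoušek, *Tight upper bounds for the discrepancy of half-spaces*, Discrete Comput. Geom. 13 (1995).
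16. D. J. Newman and H. S. Shapiro, *Jackson's theorem in higher dimensions*, in On Approximation Theory, Birkhäuser, 1964.
17. J. W. Siegel, *Optimal approximation of zonoids and uniform approximation by shallow neural networks*, arXiv:2307.15285.
18. V. Totik, *Polynomial approximation on polytopes*, Mem. Amer. Math. Soc. 232 (2014).
19. V. Totik, *Polynomial approximation in several variables*, J. Approx. Theory 252 (2020).
20. Y. Wang, *Sharp approximation rates for shallow ReLU neural networks on critical Besov classes*, arXiv:2609.06418.
21. J.-Q. Yang and L. Shi, *Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints*, arXiv:2610.36854.
22. Y. Yang and D.-X. Zhou, *Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression*, arXiv:2304.01561.
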